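# Non-uniqueness of minimax approximations to smooth functions of two variables

Claude

*Autonomous unpublished manuscript*

A function of two variables can have many minimax approximations by polynomials of degree at most $m$. This paper determines how that happens for smooth functions on the sphere, or on a plane region whose smooth boundary is in general position. If a $C^1$ function has two best approximations, the problem reduces exactly to a curve $P=0$ of degree at most $m/2$, and all best approximations are congruent modulo $P^2$. For an open dense set of $C^2$ functions, non-uniqueness occurs only when the extremal points form the complete intersection of this curve with a second one, the errors having the signs of the Jacobian. Every such interior configuration occurs stably. Modified results are proved for the disc and the triangle.

## 1. Introduction

Curtis and Powell (1966) showed by an example that, without the Haar condition, a minimax approximation with $n$ parameters may attain its maximum error at fewer than $n+1$ points. They proved that the derivative matrix at the $r$ extremal points has rank less than $r$, and for $r=n+1$ they expressed the signs of the errors by determinants. They singled out the application to several variables. There the Haar condition is unavailable (Mairhuber, 1956), and a shortage of extremal points raises a further question. Do these points still determine the approximation, and if not, how many are there and where do they lie?

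Consider the approximation of $\sin\pi x\,\sin\pi y$ by polynomials of degree six, so that $n=28$. On $[0,4]\times[0,5]$ the function has 20 extrema, and on $[0,3]\times[0,6]$ it has 18. In both cases zero is a best approximation. In the first case it is the only one. In the second, all small multiples of
$$(x-\tfrac12)^2(x-\tfrac32)^2(x-\tfrac52)^2$$
are also best. This is not an accident of symmetry. After any perturbation that is small in $C^2$, the 18 extremal points still lie on a cubic, and there is still a segment of best approximations. Nineteen extremal points on a cubic can also give a segment, but we shall see that this case is exceptional.

Collatz (1956) proved that the best affine approximation to a $C^1$ function on a strictly convex plane region is unique. Rivlin and Shapiro (1960) showed that smoothness does not ensure uniqueness for higher degrees. Kroó (1984) studied the spaces that give uniqueness for all differentiable functions of two variables. From this literature we take the observation that two best approximations have equal tangential derivatives at their common extremal points.

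Among merely continuous functions on the sets considered here, non-uniqueness is confined to a set of first category (Garkavi, 1965). Roshchina, Sukhorukova and Ugon (2019) bound the dimension of the set of best approximations. They note that non-uniqueness places the essential extremal points on a curve of degree at most $m$, which is no restriction when $r<n$, and they ask what part smoothness plays. Goldsztejn (2023) surveys the known optimality conditions.

Shapiro (1967) used the Euler–Jacobi formula to construct extremal signatures from complete intersections; see also Gearhart (1973). Our main result, Theorem 2, is a converse: on the sets considered, his configurations are the only ones that cause non-uniqueness for generic smooth functions.

## 2. Notation

$Y$ is the real plane or the unit sphere in $\mathbb R^3$. We put $(\delta,\kappa)=(1,3)$ for the plane and $(\delta,\kappa)=(2,2)$ for the sphere. The space $\Pi_j$ of real polynomials on $Y$ of total degree at most $j$ has dimension
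$$N(j)=1+\tfrac12\delta j(j+\kappa).\tag{1}$$
The degree $m$ is fixed and $n=N(m)$. A function $f\notin\Pi_m$ is approximated from $\Pi_m$ on a compact set $S\subset Y$ with non-empty interior, and the minimax error is $h^*$. We write $d_Sg(\xi)$ for the differential of $g$ if $\xi$ is interior to $S$, and for its restriction to the tangent of the boundary if $\xi$ is a smooth boundary point.

An *annihilator* is a functional $\mu(g)=\sum_{i=1}^r w_ig(\xi_i)$ that vanishes on $\Pi_m$, where the $\xi_i\in Y$ are distinct, the $w_i$ are real and non-zero, and $\sum|w_i|=1$. Its support is $X=\{\xi_1,\dots,\xi_r\}$, and $s_i$ is the sign of $w_i$. It is *primitive* if evaluation of $\Pi_m$ on $X$ has rank $r-1$. In that case $r\le n+1$.

By the characterization theorem (Rivlin and Shapiro, 1961), $p$ is best if and only if some annihilator supported in $S$ satisfies $(f-p)(\xi_i)=s_i\max_S|f-p|$ for all $i$. We call such an annihilator a *signature* of $f$. A signature of minimal support is primitive, because a second linear dependence could be used to remove a point without reversing any sign. A signature satisfies $\mu(f-p)=h^*$ for every $p\in\Pi_m$. Hence, if $f$ is $C^1$, every best approximation $p$ satisfies
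$$(f-p)(\xi_i)=s_ih^*,\qquad d_S(f-p)(\xi_i)=0,\qquad i=1,\dots,r.\tag{2}$$

We define
$$W_X=\{v\in\Pi_m:\ v(\xi_i)=0,\ dv(\xi_i)=0\text{ for all }i\}.$$
A *least polynomial* of $X$ is a non-zero real polynomial on $Y$ of least degree that vanishes on $X$.

The set $X$ is a *complete intersection of type* $(k,l)$ if it consists of $\delta kl$ points, at each of which two polynomials $P\in\Pi_k$ and $Q\in\Pi_l$ vanish and have non-zero Jacobian $J$. Here $J=\det(\nabla P,\nabla Q)$ on the plane and $J=\det(\xi,\nabla P,\nabla Q)$ on the sphere. By Bézout's theorem, $P$ and $Q$ have no other common zeros, even complex or infinite ones.

Three classical facts about such sets will be used (Griffiths and Harris, 1978, Chapter 5; Eisenbud, Green and Harris, 1996). If $k+l=m+\kappa$, the Euler–Jacobi formula states that
$$\sum_i v(\xi_i)/J(\xi_i)=0,\qquad v\in\Pi_m.\tag{3}$$
The Cayley–Bacharach theorem states that (3) is the only dependence among these values. Noether's theorem states that the elements of $\Pi_j$ vanishing on $X$ form the space $P\,\Pi_{j-k}+Q\,\Pi_{j-l}$.

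## 3. The theorems

We refer to the following assumption. It is made precise in Section 4, where it is shown to hold for a residual set of boundaries.

(a) $S$ is the whole sphere, or a compact plane region with $C^\infty$ boundary in general position.

**Theorem 1.** *Let $f$ be $C^1$, and let a primitive signature of $f$ have support $X$, with $r$ points. Assume either (a) or that $X$ is interior to $S$. Let $P$ be a least polynomial of $X$, of degree $k$. If the best approximation $p^*$ is not unique, then $k\le m/2$, every best approximation belongs to $p^*+P^2\Pi_{m-2k}$, and the minimax error on $S\cap\{P=0\}$ equals $h^*$. In particular, the best approximation is unique if*
$$r>n+1-N(\lceil m/2\rceil).\tag{4}$$

For large $m$, the right-hand side of (4) is about $3n/4$.

**Theorem 2.** *Assume (a), and let $2\le s\le\infty$. There is an open dense subset of $C^s(S)$, each member of which either has a unique best approximation or has the following properties for some $k$ with $1\le k\le m/2$.*

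*(i) The points that are extremal for every best approximation form a complete intersection $P=Q=0$ of type $(k,\,m+\kappa-k)$. Their number is $k(m+3-k)$ on the plane and $2k(m+2-k)$ on the sphere.*

*(ii) For a suitable choice of the sign of $Q$, the error at each of these points has the sign of $J$.*

*(iii) The best approximations form a convex set with non-empty interior in $p^*+P^2\Pi_{m-2k}$, where $p^*$ is any one of them. Its dimension is $N(m-2k)$.*

Along a non-singular arc of $P=0$, the Jacobian is the derivative of $Q$ multiplied by a factor of constant sign. Thus (ii) implies that the errors alternate along each such arc.

**Theorem 3.** *Let $1\le k\le m/2$, and let $X$ be a complete intersection of type $(k,\,m+\kappa-k)$ in the interior of $S$. Suppose that $f$ is $C^2$, that $p^*\in\Pi_m$, and that $f-p^*$ attains its maximum modulus exactly on $X$, with the signs of $J$ and with definite Hessians. Then every function sufficiently close to $f$ in $C^2$ has properties (i)–(iii), with the same $k$. Such a set $X$ exists for every $k$ in this range, and such a function $f$ exists for every such $X$. Assumption (a) is not required.*

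## 4. Assumptions and preliminary facts

For each $r\le n+1$, the annihilators with $r$ ordered points in $Y$ form a semialgebraic set. By semialgebraic choice and stratification (Bochnak, Coste and Roy, 1998), it can be divided into finitely many connected smooth manifolds, on each of which a least polynomial has constant degree and can be chosen to depend smoothly on $\mu$. We fix such a division and call its pieces *strata*.

A *variation* of $\mu$ is a collection $\dot\mu=(\dot w_i,\dot\xi_i)$, where $\dot w_i\in\mathbb R$ and $\dot\xi_i$ is tangent to $Y$ at $\xi_i$. It acts on functions by
$$\dot\mu(g)=\sum_i\{\dot w_i\,g(\xi_i)+w_i\,dg(\xi_i)\dot\xi_i\}.\tag{5}$$
Let $T_\mu$ be the space of variations that vanish on $\Pi_m$ and satisfy $\sum s_i\dot w_i=0$. It contains the tangent space of the stratum through $\mu$. We call $\mu$ *unobstructed* if the two spaces are equal.

Write a plane region as $S=\{\Phi\ge0\}$, where $\Phi$ is smooth on a large closed square, is negative on its edges, and has zero as a regular value. The boundary is in *general position* if, for every stratum $Z$ and every set $\Lambda$ of indices, zero is a regular value of
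$$Z\ni\mu\longmapsto(\Phi(\xi_i))_{i\in\Lambda}.\tag{6}$$
Polynomials in $\Pi_n$ take arbitrary values at $n+1$ points. By the parametric form of Sard's theorem, the condition therefore holds for $\Phi+g$ for almost every small $g\in\Pi_n$. On each compact part of a stratum it is an open condition. It follows that it holds for a residual set of $\Phi$, even for all $m$ at once.

Under (a), if $\mu$ is supported in $S$ and $r\le n+1$, then
$$v\in\Pi_m,\quad v(\xi_i)=0,\quad d_Sv(\xi_i)=0\ \text{ for all }i\qquad\Longrightarrow\qquad v\in W_X.\tag{7}$$
Indeed, $\dot\mu(v)=0$ for every $\dot\mu$ tangent to the stratum. The only terms of (5) that remain involve the normal components of $\dot\xi_i$ at boundary points. These components can be prescribed freely by (6), so the normal derivatives of $v$ vanish. If $X$ is interior to $S$, (7) is trivial.

We also need some standard facts about curves. Let $\overline Y$ be the complex projective plane or the complex projective quadric that completes $Y$. The complexification of $\Pi_j$ is the space of sections of $\mathcal O(j)$. An effective divisor invariant under conjugation is the divisor of a real element of some $\Pi_j$. For the sphere this holds because conjugation interchanges the two rulings.

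If $\Gamma$ is the divisor of an element of $\Pi_k$ and has no repeated component, the following hold (Hartshorne, 1977, Chapter III; Hartshorne, 1986; Barth et al., 2004, Chapter II).

(A) Every section of $\mathcal O_\Gamma(j)$ extends to $\overline Y$.

(B) The dualizing sheaf is $\omega_\Gamma=\mathcal O_\Gamma(k-\kappa)$, and $H^1(\mathcal G)^*=\operatorname{Hom}(\mathcal G,\omega_\Gamma)$ for every coherent $\mathcal G$. In particular, $H^1(\mathcal O_\Gamma(j))=0$ for $j>k-\kappa$.

(C) If $\pi:\widehat\Gamma\to\Gamma$ is the normalization, then $\pi_*\omega_{\widehat\Gamma}=\mathfrak c\,\omega_\Gamma$, where the conductor ideal $\mathfrak c$ vanishes exactly at the singular points.

(D) Applying $\mathcal Hom(\,\cdot\,,\omega_\Gamma)$ twice to a torsion-free coherent sheaf returns that sheaf.

## 5. Proof of Theorem 1

The first lemma is the classical independence of the adjoint conditions.

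**Lemma 1.** *Suppose that the divisor $\Gamma$ of an element of $\Pi_j$ has no repeated component. Then complex polynomials of degree at most $j$ take arbitrary values at its finite singular points.*

*Proof.* By (B) and (C), $\mathfrak c\,\mathcal O_\Gamma(j)=\pi_*(\omega_{\widehat\Gamma}\otimes\pi^*\mathcal O(\kappa))$. Since $\pi^*\mathcal O(\kappa)$ has positive degree on every component, this sheaf has $H^1=0$. Thus the sections of $\mathcal O_\Gamma(j)$ map onto those of $\mathcal O_\Gamma/\mathfrak c$. Now use (A). ∎

Part (iii) of the next lemma is related to the theorem of Davis, Geramita and Orecchia (1985), which recognizes Gorenstein point sets by the Cayley–Bacharach property and the symmetry of the Hilbert function. Here symmetry is needed in one degree only.

**Lemma 2.** *Let $\mu$ be an annihilator whose support $X$ has a least polynomial $P$ of degree $k\le m/2$. Put $l=m+\kappa-k$.*

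*(i) $P$ divides every polynomial of degree less than $l$ that vanishes on $X$.*

*(ii) $P$ divides every $q\in\Pi_m$ such that, for each $i$, $q(\xi_i)=0$ and $dq(\xi_i)$ is a multiple of $dP(\xi_i)$.*

*(iii) Suppose that, whenever real numbers $\nu_i$ satisfy $\sum\nu_ig(\xi_i)=0$ for all $g\in\Pi_k$, there is $u\in\Pi_{m-k}$ with $\nu_i=w_iu(\xi_i)$ for all $i$. Then $X$ is a complete intersection $P=Q=0$ of type $(k,l)$.*

*Proof.* By minimality, the divisor $\Gamma$ of $P$ has no repeated component. Let $\mathcal I\subset\mathcal O_\Gamma$ be the ideal sheaf of $X$, and put
$$\mathcal F=\mathcal Hom(\mathcal I(m),\omega_\Gamma).$$
For $j\ge k$, the sequence $0\to\mathcal I(j)\to\mathcal O_\Gamma(j)\to\mathcal O_X\to0$, together with (A) and (B), gives
$$\{\text{complex functionals on }X\text{ that vanish on }\Pi_j\}=H^1(\mathcal I(j))^*=H^0(\mathcal F(m-j)).\tag{8}$$
These identifications respect conjugation and multiplication by polynomials. Let $\eta\in H^0(\mathcal F)$ correspond to $\mu$.

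The section $\eta$ cannot vanish on a neighbourhood of a point $\xi_i$. If it did, it would extend to the ideal sheaf of $X\setminus\{\xi_i\}$, and $w_i$ would be zero. Hence the components of $\Gamma$ on which $\eta$ is not identically zero form a curve containing $X$. This curve is invariant under conjugation, so by minimality it is the whole of $\Gamma$.

Let $\Gamma_1$ be an irreducible component, let $d_1$ be the degree of $\mathcal O(1)$ on it, and let $M_1$ be the sum of its multiplicities at the points of $X$. On the normalization of $\Gamma_1$, the sheaf $\mathcal I(m)$ generates a line bundle of degree $md_1-M_1$. The section $\eta$ gives a non-zero map from this bundle to the pull-back of $\omega_\Gamma$, which has degree $(k-\kappa)d_1$. Therefore
$$M_1\ge l\,d_1.\tag{9}$$

If a polynomial of degree $j$ vanishes on $X$ but not on $\Gamma_1$, Bézout's theorem gives $jd_1\ge M_1$. With (9), this proves (i).

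In (ii), for each $i$ some $q-c_iP$ has a zero of order at least two at $\xi_i$. The intersection number of $q$ with $\Gamma_1$ at $\xi_i$ is therefore at least twice the multiplicity of $\Gamma_1$ there. If $q$ did not vanish on $\Gamma_1$, we would have $md_1\ge2M_1\ge2ld_1$. This is impossible, since $2l>m$.

For (iii), multiplication by $\eta$ gives an exact sequence
$$0\to\mathcal O_\Gamma(m-k)\to\mathcal F(m-k)\to\mathcal T\to0,$$
where $\mathcal T$ has finite support. By (8) with $j=k$, the hypothesis says that the first map is onto on global sections. Also $H^1(\mathcal O_\Gamma(m-k))=0$, because $m-k\ge k$. Thus $H^0(\mathcal T)=0$, so $\mathcal T=0$ and $\mathcal F\cong\mathcal O_\Gamma$.

By (D), $\mathcal I(m)\cong\omega_\Gamma$, that is, $\mathcal I(l)\cong\mathcal O_\Gamma$. The global sections of $\mathcal I(l)$ thus form a one-dimensional space, invariant under conjugation, and they generate the sheaf. By (A), this space is spanned by a real $Q\in\Pi_l$. So $P$ and $Q$ generate the ideal of $X$ at every point of $\overline Y$. They meet transversally and only on $X$, which consequently has $\delta kl$ points. ∎

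**Lemma 3.** *Let $X$ support an annihilator, and let its least polynomial $P$ have degree $k$. Then $W_X=0$ if $k>m/2$, and $W_X=P^2\Pi_{m-2k}$ otherwise.*

*Proof.* Let $0\ne v\in W_X$. Factor $v$, as a section of $\mathcal O(m)$, in the form $v=AR$. Here $R\in\Pi_j$ accounts for the simple components of its divisor and $A\in\Pi_{m-j}$ for the repeated ones. Every point of $X$ at which $A\ne0$ is a singular point of $R=0$.

Suppose that $\xi_i$ is such a point. By Lemma 1, some polynomial $u$ of degree at most $j$ equals one at $\xi_i$ and zero at all the other such points. Then $\mu(Au)=w_iA(\xi_i)\ne0$, although $Au$ has degree at most $m$. This is a contradiction, so $A$ vanishes on $X$.

Let $A_0$ define the components of $A$, each taken once. It vanishes on $X$, its degree is at most $m/2$, and $A_0^2$ divides $v$. Hence $k\le m/2$. By Lemma 2(i), $P$ divides $A_0$, so $v\in P^2\Pi_{m-2k}$. The reverse inclusion is obvious. ∎

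We can now prove Theorem 1. By (2) and (7), the difference of two best approximations belongs to $W_X$, so Lemma 3 gives the first two assertions. The signature is supported on $S\cap\{P=0\}$ and has $\mu(f)=h^*$, so the minimax error on that set is $h^*$. Finally, the space $P\,\Pi_{m-k}$ vanishes on $X$. Therefore
$$r-1\le n-N(m-k)\le n-N(\lceil m/2\rceil),$$
which is incompatible with (4). ∎

## 6. Proof of Theorem 2

We first show that obstructed signatures are exceptional, and then identify the unobstructed ones that permit non-uniqueness.

**Lemma 4.** *Assume (a), and let $f$ be $C^2$. For almost every $g\in\Pi_{2n+1}$, all primitive signatures of $f+g$ are unobstructed.*

*Proof.* Fix a stratum $Z$ and a set of indices $\Lambda$. Let $Z'$ be the part of $Z$ on which $\xi_i$ is a boundary point of $S$ for $i\in\Lambda$ and an interior point otherwise. By (6), $Z'$ is a manifold. Its tangent space lies in the subspace $T^S_\mu\subset T_\mu$ of variations that move the boundary points tangentially. If $\mu$ is a signature of $f+g$, then (2) and (5) give
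$$\dot\mu(f+g)=0\qquad\text{for all }\dot\mu\in T^S_\mu.\tag{10}$$

Fix $t>\dim Z'$. Near a point at which $\dim T^S_\mu=t$, select a maximal independent set of the linear equations that define $T^S_\mu$. On a neighbourhood $U\subset Z'$, the selected equations define a smooth family of $t$-dimensional spaces $T'_\mu$. These equal $T^S_\mu$ wherever the latter has dimension $t$.

Polynomials in $\Pi_{2n+1}$ take arbitrary values and first derivatives at $n+1$ points. Hence (10), with $T'_\mu$ in place of $T^S_\mu$, imposes $t$ independent affine conditions on $g$. The pairs $(\mu,g)\in U\times\Pi_{2n+1}$ satisfying them form a $C^1$ manifold of dimension less than $\dim\Pi_{2n+1}$. Its projection to $\Pi_{2n+1}$ has measure zero. Countably many such neighbourhoods suffice. So, for almost every $g$, each primitive signature has $T^S_\mu$ equal to the tangent space of $Z'$.

For such a signature, take any $\dot\mu\in T_\mu$. By (6), some vector tangent to $Z$ has the same normal components at the boundary points. The difference lies in $T^S_\mu$, and so is also tangent to $Z$. Thus $\mu$ is unobstructed. ∎

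**Lemma 5.** *If $\mu$ is unobstructed and $W_X\neq0$, then $X$ is a complete intersection of type $(k,\,m+\kappa-k)$ with $1\le k\le m/2$, and the weights $w_i$ are proportional to $1/J(\xi_i)$.*

*Proof.* By Lemma 3, the least polynomial $P$ has degree $k\le m/2$. We verify the hypothesis of Lemma 2(iii).

Let $\dot\mu$ be any variation that vanishes on $\Pi_m$. Subtracting a multiple of $(w_i,0)$ brings it into $T_\mu$ without changing the $\dot\xi_i$, and it is then tangent to the stratum. Differentiating the identities $P(\xi_i)=0$ along the stratum gives a polynomial $\dot P\in\Pi_k$ with
$$dP(\xi_i)\dot\xi_i=-\dot P(\xi_i),\qquad i=1,\dots,r.\tag{11}$$

Now suppose that the weights $\nu_i$ annihilate $\Pi_k$. By (11), the linear form
$$\dot\mu\mapsto\sum\nu_i\,dP(\xi_i)\dot\xi_i$$
is zero on every variation that vanishes on $\Pi_m$. By linear algebra it equals $\dot\mu\mapsto\dot\mu(q)$ for some $q\in\Pi_m$. Comparing coefficients in (5), we obtain
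$$q(\xi_i)=0,\qquad w_i\,dq(\xi_i)=\nu_i\,dP(\xi_i).\tag{12}$$

Lemma 2(ii) shows that $q=Pu$ with $u\in\Pi_{m-k}$. Hence $\nu_i=w_iu(\xi_i)$ wherever $dP(\xi_i)\ne0$. The weights $\nu_i-w_iu(\xi_i)$ annihilate $\Pi_k$ and are carried by singular points of $P=0$, so they are zero by Lemma 1.

Lemma 2(iii) now applies. The statement about the weights follows from (3) and the Cayley–Bacharach theorem. ∎

Call an interior extremum *non-degenerate* if its Hessian is definite. Call a boundary extremum non-degenerate if the normal derivative and the second derivative along the boundary are both non-zero. We say that $f$ is *regular* if it has a best approximation $p^*$ and a primitive signature, with support $X$, such that:

- the error $e=f-p^*$ attains its maximum modulus only on $X$, and non-degenerately;
- either $W_X=0$, or $X$ is a complete intersection as in Lemma 5.

*Regular functions satisfy the conclusion of Theorem 2.* By (2) and (7), every best approximation lies in $p^*+W_X$. If $W_X=0$ it is unique. Otherwise Noether's theorem shows that $P$ is the least polynomial, and Lemma 3 gives $W_X=P^2\Pi_{m-2k}$. There are positive constants $c_1,c_2$ such that, on $S$,
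$$h^*-|e(x)|\ge c_1\operatorname{dist}(x,X)^2,\qquad |v(x)|\le c_2\|v\|\operatorname{dist}(x,X)^2\quad(v\in W_X).\tag{13}$$
Thus $p^*+v$ is best for every small $v\in W_X$, which proves (iii). Properties (i) and (ii) follow from (2) and (3), since $p^*$ has no extremal points outside $X$.

*Regular functions are dense.* By Lemmas 4 and 5, an arbitrarily small polynomial perturbation gives a function $f$ with a primitive signature that meets the second requirement. Choose a smooth $\psi$ with $0\le\psi\le1$ on $S$, vanishing exactly on $X$ and having non-degenerate minima there. For small $\varepsilon>0$, the function
$$p^*+(1-\varepsilon\psi)(f-p^*)$$
has the same signature and is regular. It tends to $f$ in $C^s$ as $\varepsilon\to0$.

It remains to prove openness. We use the local reduction method of semi-infinite programming (Hettich and Kortanek, 1993). An extra step is needed because the usual equations are singular when $W_X\ne0$.

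**Lemma 6.** *Let $f$ be regular, and assume either (a) or that $X$ is interior to $S$. Then every $f'$ close to $f$ in $C^2$ is regular, with the same alternative and, in the second alternative, the same $k$.*

*Proof.* Let $V$ be a complement of $W_X$ in $\Pi_m$. Take as unknowns $v\in V$, a number $h$, weights $w_i'$ and points $\xi_i'$, with boundary points confined to the boundary. Consider the square system
$$\begin{gathered}(f'-p^*-v)(\xi_i')=s_ih,\qquad d_S(f'-p^*-v)(\xi_i')=0,\\ \sum w_i'u(\xi_i')=0\quad(u\in V),\qquad\sum s_iw_i'=1.\end{gathered}\tag{14}$$
For $f'=f$ it has the solution $(0,h^*,w_i,\xi_i)$. Let $H_i$ be the Hessian of $e$ at $\xi_i$, taken along the boundary where appropriate. Each $w_iH_i$ is negative definite. A null vector of the Jacobian matrix of (14) satisfies
$$\dot v(\xi_i)=-s_i\dot h,\qquad H_i\dot\xi_i=d_S\dot v(\xi_i),\qquad\dot\mu(u)=0\ \ (u\in V),\qquad\sum s_i\dot w_i=0.$$

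Since $\mu(\dot v)=0$, the first equations give $\dot h=0$ and $\dot v(\xi_i)=0$. Taking $u=\dot v$ gives $\sum w_iH_i(\dot\xi_i,\dot\xi_i)=0$, so every $\dot\xi_i=0$. By (7), $\dot v\in W_X\cap V=0$. The weights $\dot w_i$ now annihilate both $V$ and $W_X$. Since $\mu$ is primitive they are proportional to the $w_i$, and the last equation makes them zero.

The implicit function theorem therefore solves (14) for all $f'$ near $f$. By non-degeneracy and compactness, $f'-p^*-v$ attains its maximum modulus exactly on $X'=\{\xi_i'\}$, and non-degenerately.

If $W_X=0$, then $V=\Pi_m$ and the solution is a signature of $f'$. It is primitive and $W_{X'}=0$, because ranks cannot fall under small perturbations.

If $W_X\ne0$, we must show that the new weights annihilate all of $\Pi_m$. Put $l=m+\kappa-k$, and scale $Q$ so that $w_i=1/J(\xi_i)$. Let $\mathcal A$ be the set of systems $(w_i',\xi_i')$ near $(w_i,\xi_i)$ that annihilate $V$, with no normalization and no boundary constraint. Since $V\cap W_X=0$, its defining equations have independent differentials. By (1), $\mathcal A$ is a manifold of dimension
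$$3\delta kl-N(m)+N(m-2k)=\delta k(l+\kappa).\tag{15}$$

Every pair $(P',Q')\in\Pi_k\times\Pi_l$ near $(P,Q)$ defines a nearby complete intersection. Giving its points the weights $1/J'$ defines, by (3), a smooth map into $\mathcal A$.

A vector $(\dot P,\dot Q)$ fixes the points to first order exactly when both polynomials vanish on $X$. Since $l>k$, Noether's theorem says that then
$$\dot P=aP,\qquad \dot Q=bQ+Pu,\qquad a,b\in\mathbb R,\quad u\in\Pi_{l-k}.$$
In that case $\dot J=(a+b)J$ on $X$. The differential of the map therefore has a kernel of dimension $1+N(l-k)$, and its rank is
$$N(k)+N(l)-N(l-k)-1=\delta k(l+\kappa).$$
This equals (15), so the image contains a neighbourhood of $(w_i,\xi_i)$ in $\mathcal A$.

Consequently $X'$ is a complete intersection of type $(k,l)$ with weights $1/J'$. These weights form a primitive annihilator of $\Pi_m$. Hence $p^*+v$ is a best approximation to $f'$, and $f'$ is regular. ∎

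The regular functions are thus open and dense in $C^s(S)$, and Theorem 2 is proved. ∎

## 7. Proof of Theorem 3

By (3) and the Cayley–Bacharach theorem, the weights $1/J(\xi_i)$, when normalized, form a primitive signature of $f$. So $f$ is regular, and Lemma 6 applies. The deduction of (i)–(iii) from regularity used (a) only through (7), which is trivial for interior points.

To construct $X$, put $l=m+\kappa-k$ and take
$$P=\prod_{i=1}^k(x_1-a_i),\qquad Q=\prod_{j=1}^{l}(x_2-b_j).$$
On the plane, choose the $a_i$ and $b_j$ so that the grid is interior to $S$. On the sphere, small distinct $a_i$ and small distinct $b_j$ give two families of circles that meet transversally in $2kl$ points. A Möbius transformation carries these points into any prescribed open set, and it preserves circles and transversality.

Finally, for any $X$, a sum of smooth bumps with disjoint supports and non-degenerate peaks of height $\operatorname{sign}J(\xi_i)$ is a suitable $f$, with $p^*=0$. ∎

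## 8. An application of the theorems

Take $m=6$ on the plane. Condition (4) becomes $r\ge20$. The extrema of $\sin\pi x\,\sin\pi y$ on $[0,4]\times[0,5]$ form an interior complete intersection of type $(4,5)$, with the signs of $\pm J$. So zero is best, and by Theorem 1 it is unique. On $[0,3]\times[0,6]$ the type is $(3,6)$, and Theorem 3 gives the assertions of Section 1.

Under (a), Theorems 2 and 3 give the full list of the generic ways in which a best sextic on a plane region fails to be unique.

| Curve | Number of extremal points | Dimension of the set of best approximations |
|---|---|---|
| line | 8 | 15 |
| conic | 14 | 6 |
| cubic | 18 | 1 |

On an interior arc of an irreducible cubic $P=0$, the sextics form a space of dimension 18. Nineteen general points of the arc therefore support a primitive annihilator. A sum of bumps with its signs has every small multiple of $P^2$ as a best approximation, by (13). Thus the condition $r\ge20$ cannot be weakened. But 19 is absent from the table, so under (a) the functions of this kind are nowhere dense in $C^2(S)$.

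## 9. Extensions to the theorems

Some condition on the boundary is necessary in Theorem 1. Roshchina, Sukhorukova and Ugon (2019, Example 4) give a polynomial on the unit disc with two best quadratic approximations that differ by $3(1-x^2-y^2)$. For the disc and the triangle, factors belonging to the boundary are the only new feature.

A *boundary factor* $B$ of the unit disc is either $1$ or $1-x^2-y^2$. For a triangle it is a product, possibly empty, of distinct barycentric coordinates $t_1,t_2,t_3$. At a vertex we put $d_S=0$.

**Theorem 4.** *Let $S$ be the unit disc or a triangle.*

*(i) Suppose that $f$ is $C^1$ and has more than one best approximation, and let $X$ support a primitive signature. Then there are a boundary factor $B$ of degree $\beta$ and a polynomial $P$ of degree $k$, with $1\le\beta+2k\le m$, such that $BP$ vanishes on $X$ and all best approximations are congruent modulo $BP^2$.*

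*(ii) Let $f_0$ be $C^2$. For almost every $g\in\Pi_{2n+1}$, if $f=f_0+g$ has more than one best approximation, then $B$ and $P$ in (i) can be chosen so that either $k=0$, or the points of $X$ at which $B\ne0$ form a complete intersection of type $(k,\,m-\beta+3-k)$.*

*Proof.* Map the sphere onto the disc by dropping $x_3$, and onto the triangle by $t_i=x_i^2$. Denote lifts by a tilde. The elements of $\Pi_j$ lift to the polynomials of degree at most $j$ that are even in $x_3$, or to those of degree at most $2j$ that are even in every variable. At each point, the image of the differential of the covering map is the space on which $d_S$ is defined.

Share each weight $w_i$ equally among the points above $\xi_i$. Averaging over the reflections shows that this gives an annihilator on the sphere, of degree $m$ or $2m$, with support $\widetilde X$. By (2), the difference of two best approximations lifts to an element of $W_{\widetilde X}$, so Lemma 3 applies.

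By Lemma 2(i), the least polynomial of $\widetilde X$ is unique up to a constant factor. It is therefore even or odd under each reflection. So it has the form $b\widetilde P$, where $b$ is a product of distinct reflected coordinates and $b^2=\widetilde B$. Lemma 3 now gives (i).

For (ii), stratify the annihilators supported in $S$ that have at most $n+1$ points. Do this so that, on each stratum, every $\xi_i$ stays in the interior, on one smooth part of the boundary, or at one vertex. Require also that $B$ and $k$, where defined, are constant on strata and that $P$ varies smoothly. The measure-zero argument in Lemma 4 shows that, for almost every $g$, the tangent space of the stratum at each primitive signature is $T^S_\mu$.

Suppose that $k\ge1$, and put $X_0=X\setminus\{B=0\}$. By the minimality of $b\widetilde P$, this set is non-empty and $P$ is its least polynomial. The weights $w_iB(\xi_i)$ on $X_0$ annihilate $\Pi_{m-\beta}$.

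Let weights $\nu_i$ on $X_0$ annihilate $\Pi_k$, and put $\nu_i=0$ on the rest of $X$. The argument leading to (12), applied to tangential variations, gives $q\in\Pi_m$ with
$$q(\xi_i)=0,\qquad w_i\,d_Sq(\xi_i)=\nu_i\,d_SP(\xi_i).$$
Thus $d\widetilde q$ is a multiple of $d(b\widetilde P)$ at every point of $\widetilde X$. By Lemma 2(ii) on the sphere, $b\widetilde P$ divides $\widetilde q$. The quotient has the parities of $b$, so $q=BPu$ with $u\in\Pi_{m-\beta-k}$.

The weights $\nu_i-w_iB(\xi_i)u(\xi_i)$ annihilate $\Pi_k$ and are carried by points at which $P=0$ and $d_SP=0$. These points lift to singular points of $\widetilde P=0$, a curve without repeated components. By Lemma 1 on the sphere, the weights vanish. Lemma 2(iii) on the plane, with $m-\beta$ in place of $m$, completes the proof. ∎

The restriction to two variables is essential. Approximate $\sin\pi x\,\sin\pi y\,\sin\pi z$ on $[0,4]^3$ by polynomials of degree eight. The product of the third differences in the three variables is a signature on the 64 interior extrema, so zero is best. Put $\chi(t)=\prod_{j=0}^3(t-j-\frac12)$. As in (13), every small linear combination of $\chi(x)^2$, $\chi(y)^2$ and $\chi(z)^2$ is also best. These polynomials have no common factor, and they all agree only at the 64 points.

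## 10. Conclusion

On the sphere, and on plane regions in general position, a smooth function has a unique best polynomial approximation unless its minimax error is already attained on a curve of at most half the degree. Theorem 1 can therefore certify uniqueness from the extremal points alone, even when there are far fewer than $n+1$ of them. When a generic function does lose uniqueness, Theorem 2 gives the number of extremal points, their arrangement, the signs of the errors and the dimension of the solution set. Theorem 3 shows that every case in its list occurs.

The theorems do not describe the extremal points when the best approximation is unique. Boundaries that are not in general position, other than those of the disc and the triangle, are covered only when a signature lies in the interior.
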